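# THE COST OF REACHING A QUANTILE FRONTIER: NEARLY TIGHT, DIMENSION-FREE BOUNDS FOR CONVEX OBJECTIVES ON A BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partition-based random search judges a solution by the fraction $\delta$ of the feasible region that outperforms it. Its guarantees hold in every dimension but take order $1/\delta$ evaluations, while the bounds for derivative-free convex methods grow with the dimension. We show that neither cost is necessary for continuous convex objectives on a box of real variables. Let $\lambda=\ln(1/\delta)$. Given $G$ budgets on all objectives but one, our algorithm reaches the $\delta$ quantile of the remaining objective under every budget, with probability $1-\alpha$, in $O(G\lambda^2\ln^4\lambda\,\ln(G/\alpha))$ noise-free evaluations. The constant is absolute and only comparisons are used. Conversely, $\Omega(G\lambda^2/\ln^3\lambda)$ evaluations are necessary when $\delta$ is small, $G\le\delta^{-1/4}$ and the dimension is at least $\lambda$. With normal noise, a known variance bound and an additive tolerance, the cost remains dimension-free and polynomial in $\lambda$. In contrast, sampling the distance-based target of Huang and Zabinsky (2014) takes $\Omega(1/\delta)$ evaluations in high dimension, even with two smooth convex objectives.

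## 1 INTRODUCTION

A decision maker who studies a large system by simulation can often afford fewer runs than there are design variables. The Pareto optimal set is then out of reach. A natural substitute is a set of designs that covers the trade-offs and that only a small fraction $\delta$ of the feasible region can improve upon. Goals of this kind are familiar from ordinal optimization (Ho, Sreenivas, and Vakili 1992). We ask how many evaluations they require.

One group of methods uses random search. Multiple objective probabilistic branch and bound, MOPBnB (Huang and Zabinsky 2014), prunes subregions in order to raise the concentration of good solutions. Its guarantee of meeting a target of volume $\delta$ comes from a first uniform sample of order $1/\delta$, so it shows no saving from pruning. The same finite-time bound is used in Huang and Zabinsky (2025). The 2014 paper also leaves open how to control the spread and the number of points along with their closeness. Pure adaptive search (Patel, Smith, and Zabinsky 1988) needs only order $\ln(1/\delta)$ iterations, but each one requires a uniform point from the unknown improving set.

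A second group exploits convexity (Protasov 1996, Bertsimas and Vempala 2004, Lee, Sidford, and Vempala 2018). In $n$ dimensions the best of these methods approach the minimum in about $n^2$ evaluations, and this is nearly optimal (Kerger 2026, Zhang et al. 2026). Random embeddings remove the dependence on $n$ when the objective has low effective dimension (Wang et al. 2013, Nayebi, Munteanu, and Poloczek 2019, Cartis, Massart, and Otemissov 2023). To our knowledge, every earlier bound for reaching the $\delta$ quantile of a general convex function is either of order $1/\delta$ or grows with $n$.

We prove that, on a box, a point of the quantile frontier costs about $\ln^2(1/\delta)$ evaluations however large $n$ is. No Lipschitz constant, condition number or effective dimension enters, and the quantile is reached exactly. A nearly matching lower bound shows that in the worst case this price must be paid again for each point of the frontier.

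The main tool is a random linear map from $O(\ln^2(1/\delta))$ variables that preserves the volume of any given set of volume $\delta$ up to a small relative error. It is a counterpart, for the box, of the sampling theorem for the sphere of Klartag and Regev (2011). Its proof uses an inequality of Keller, Lifshitz, and Marcus (2023). The pruning step combines the center of gravity method (Levin 1965, Newman 1965) with the randomized finite differences of Lee, Sidford, and Vempala (2018). Our quadratic lower bound builds on Zhang et al. (2026).

Section 2 defines the target and the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Probabilistic Slice and Prune

Consider

$$(\mathscr P)\qquad \min_{x\in S}\ \{f_1(x),\dots,f_m(x)\},$$

where $S$ is a box of real variables, scaled to $[-1,1]^n$. One evaluation returns all $m$ objectives. Let $v$ denote volume, normalized so that $v(S)=1$. Throughout, $0<\delta\le1/25$, $0<\alpha\le1/2$ and $\lambda=\ln(1/\delta)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We assume the following.

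**(A1)** Each $f_l$ is continuous. If $x''$ lies on the open segment between $x$ and $x'$, then $f_l(x'')\le\max\{f_l(x),f_l(x')\}$, with strict inequality when $f_l(x)\ne f_l(x')$.

This is semistrict quasiconvexity. It holds for continuous convex functions and their continuous, strictly increasing transforms. In particular it holds for the Fonseca and Fleming function tested by Huang and Zabinsky (2014), whose frontier is not convex.

As in the constraint method of Haimes, Lasdon, and Wismer (1971), the user supplies a set $\mathcal T$ of $G$ *budgets* $t=(t_2,\dots,t_m)$. Define

$$S_t=\{x\in S: f_l(x)\le t_l\text{ for all }l\ge2\},\qquad y_t=\inf\{y: v(\{x\in S_t:f_1(x)\le y\})\ge\delta\}.$$

Thus $y_t=\infty$ exactly when $v(S_t)<\delta$. We call $t\mapsto y_t$ the *quantile frontier*. An algorithm *reaches* it if, for every $t\in\mathcal T$ with $y_t<\infty$, it returns a point $x_t$ of

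$$A_t=\{x\in S_t:f_1(x)\le y_t\}.\tag{1}$$

Under (A1), $A_t$ is closed and convex, and $v(A_t)\ge\delta$.

For comparison, Huang and Zabinsky (2014) let $D(x)$ be the distance from $f(x)$ to the nearest efficient point that dominates or equals it. Their target $L(\delta,S)$ is the set where $D$ is at most its $\delta$ quantile. For $m=1$ this is the set (1). Theorem 8 explains why we do not use it for $m\ge2$.

The algorithm works in $\mathbb R^{3B}$, whose points $u=(u_1,\dots,u_B)$ consist of $B$ blocks in $\mathbb R^3$. Let $U$ be the set where every block has length at most one. Let $\mu$ be the probability measure under which the blocks are independent uniform unit vectors.

**Probabilistic Slice and Prune (PSnP)**

**Step 0. Initialize:** Set
$$B=\lceil C_1\lambda^2\rceil,\quad d=\lceil C_2\lambda\ln B\rceil,\quad K=\lceil C_3d\ln B\rceil,\quad r=\frac1{200d},\quad h=\frac{r}{400d^2K},\quad \zeta=\frac{h^2}{r}.$$
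For each $t\in\mathcal T$, make $\lceil\log_2(G/\alpha)\rceil$ independent runs of Steps 1 to 4.

**Step 1. Slice:** For $i=1,\dots,n$, independently draw a uniform block $b(i)\in\{1,\dots,B\}$ and a uniform unit vector $\omega_i\in\mathbb R^3$. Define the linear map
$$\Phi(u)_i=\langle\omega_i,u_{b(i)}\rangle,$$
which sends $U$ into $S$. Draw a uniformly random $d$-dimensional subspace $E$ of $\mathbb R^{3B}$. Set $\Sigma_1=U\cap E$ and $k=1$. A point of $\Sigma_1$ is evaluated by evaluating its image under $\Phi$.

**Step 2. Sample:** Choose affine coordinates on $E$ in which the uniform distribution on $\Sigma_k$ has mean $0$ and identity covariance. Evaluate $0$ and the $2d$ *vertices* $\pm e_j/10$. If $f_l(0)>t_l$ for some $l\ge2$, select such an $l$. Otherwise record the design corresponding to $0$ as a candidate and select $l=1$. Let $z$ be a vertex with the largest $f_l$, and put $\bar y=f_l(z)$. If $\bar y=f_l(0)$, end the run.

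**Step 3. Estimate a normal:** Let $H=\{w\in\Sigma_k:f_l(w)\le\bar y\}$, with gauge $p(w)=\inf\{s>0:w/s\in H\}$. Draw $w$ uniformly from $z+[-r,r]^d$. By bisection over $s\in[1/2,2]$, find estimates $\hat p$, with error at most $\zeta$, at $w$ and at each $w+he_j$. Set $g_j=(\hat p(w+he_j)-\hat p(w))/h$.

**Step 4. Prune:** Set $\Sigma_{k+1}=\{w'\in\Sigma_k:\langle g,w'\rangle\le3/2\}$. If $k<K$, increase $k$ by one and return to Step 2.

**Step 5. Output:** For each $t$ that has a candidate, return the candidate $x_t$ with the least $f_1$.

The constant $C_2\ge 2$ comes from Theorem 2. Then $C_1$ is taken large enough that $d\le3B$ and that Theorem 1 applies with $\eta=1/16$. Finally $C_3$ is fixed in the proof of Theorem 4.

PSnP only compares a value of an objective with a budget or with another value of the same objective. We count evaluations only. Calculations on the known sets $\Sigma_k$ are assumed exact and are not charged.

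## 3 Performance Analysis

Theorem 1 shows that $\Phi$ preserves the volume of the target. Theorem 2 bounds the initial concentration of the target in $\Sigma_1$. A mere intersection would not be enough for our argument, because the target is to be reached exactly and the objectives have no known scale. Lemma 3 shows that each pruning step multiplies the concentration by $6/5$. The main result is Theorem 4, and Theorem 6 is its noisy version.

**Theorem 1** Let $A\subseteq S$ be any Borel set with $v(A)\ge\delta$, and let $0<\eta<1$. If $B\ge C\eta^{-4}\ln^2(1/(\eta\delta))$, then for every $n$,
$$\mathbb E\left|\frac{\mu(\Phi^{-1}A)}{v(A)}-1\right|\le\eta .$$

*Proof.* See Appendix A. □

**Theorem 2** Let $B\ge2$, and let $Q\subseteq U$ be closed and convex with $\mu(Q)\ge\delta/2$. If $C_2\lambda\ln B\le d\le3B$, then with probability at least $7/8$,
$$\frac{\operatorname{vol}_d(Q\cap E)}{\operatorname{vol}_d(U\cap E)}\ \ge\ (\delta/2)^3\,(47B^{5/2})^{-d}.\tag{2}$$

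*Proof.* See Appendix B. □

We use two known facts about a convex body in $\mathbb R^d$ with mean $0$ and identity covariance.

- It contains the unit ball and lies in the ball of radius $d+1$ (Kannan, Lovász, and Simonovits 1995).
- A halfspace at distance $s$ from $0$ contains at least a fraction $1/e-s$ of its volume. This combines Grünbaum (1960) with the fact that a log-concave density of variance one is at most one (Lovász and Vempala 2007).

**Lemma 3** Suppose that in Step 3 the set $H$ is closed and convex, contains the vertices, and has $p(z)\ge0.99$. With probability at least $1-1/(8K)$ over $w$, all estimates $\hat p$ with error at most $\zeta$ give
$$H\subseteq\Sigma_{k+1}\quad\text{and}\quad\operatorname{vol}_d(\Sigma_{k+1})\le\tfrac56\operatorname{vol}_d(\Sigma_k).$$

*Proof.* The gauge is sublinear and $p\le10\|\cdot\|_1$, so it is $10$-Lipschitz in $\|\cdot\|_1$. The points $w$ and $w+he_j$ are within $\ell_1$ distance $1/100$ of $z$. They therefore have length at most $0.11$ and gauge in $[0.89,1.1]$. In particular, the bisection interval is valid and every tested point lies in $\Sigma_k$.

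Almost surely $p$ is differentiable at $w$. Put $F_j(w)=(p(w+he_j)-p(w))/h$. Convexity gives
$$F_j(w-he_j)\le\partial_jp(w)\le F_j(w).$$
The laws of $w$ and $w-he_j$ are at total variation distance $h/(2r)$, and $|F_j|\le10$. Hence $\mathbb E[F_j(w)-\partial_jp(w)]\le10h/r$. Now
$$\|g-\nabla p(w)\|_1\le\sum_j\big(F_j(w)-\partial_jp(w)\big)+2d\zeta/h,$$
and the right side has mean at most $12dh/r=0.03/(dK)$. By Markov's inequality it is at most $1/(2d+2)$, except with probability at most $0.12/K$.

Work on this event. For $w'\in H$ we have $\langle\nabla p(w),w'\rangle\le p(w')\le1$ and $\|w'\|\le d+1$. Thus $\langle g,w'\rangle\le3/2$, which is the first claim.

Next, $\langle\nabla p(w),w\rangle=p(w)$ gives $\|\nabla p(w)\|\ge0.89/0.11>8$, so $\|g\|>7.5$. The pruned halfspace is within distance $0.2$ of $0$, and it contains a fraction at least $1/e-0.2>1/6$ of $\Sigma_k$. □

**Theorem 4** Assume (A1) and no noise. For all $n$ and $m$, PSnP reaches the quantile frontier with probability at least $1-\alpha$, using at most
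$$C\,G\,\lambda^2\ln^4\lambda\,\ln(G/\alpha)$$
evaluations.

*Proof.* We have $d=O(\lambda\ln\lambda)$ and $K=O(\lambda\ln^2\lambda)$. An iteration uses $O(d\ln(1/\zeta))=O(d\ln\lambda)$ evaluations, which gives the count. By a union bound over $\mathcal T$, it remains to show that when $y_t<\infty$, one run records a point of $A_t$ with probability at least $1/2$.

Assumption (A1) is preserved under affine maps, and it has the following consequence:

$(*)$ If $f_l(w')<f_l(w)$, then $f_l>f_l(w)$ at all points beyond $w$ on the ray from $w'$ through $w$.

Indeed, for such a point $w''$, the weak inequality in (A1) gives $f_l(w'')\ge f_l(w)>f_l(w')$. The strict inequality then applies.

Sublevel sets are convex, so $\bar y\ge f_l(0)$. Whenever Step 3 is reached, $f_l(z)>f_l(0)$, and $(*)$ gives $p(z)=1$. Thus Lemma 3 applies.

Let $Q=U\cap\Phi^{-1}A_t$. By Theorem 1 and Markov's inequality, $\mu(Q)\ge\delta/2$ with probability at least $7/8$. Hence, with probability at least $5/8$, both (2) and the conclusion of Lemma 3 at every pruning step hold.

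Suppose that on this event no candidate lies in $A_t$. In each iteration, either $l\ge2$ and $f_l(0)>t_l$, or $l=1$ and $f_1(0)>y_t$. In both cases,
$$f_l(w')<f_l(0)\le\bar y\qquad\text{for all }w'\in Q\cap E.$$
The set $Q\cap E$ is nonempty by (2). By $(*)$, some point in the convex hull of the vertices has $f_l>f_l(0)$. So $\bar y>f_l(0)$, and the run does not end early.

Moreover, $Q\cap E\subseteq\Sigma_k$ implies $Q\cap E\subseteq H\subseteq\Sigma_{k+1}$. By induction,
$$1\ge\frac{\operatorname{vol}_d(Q\cap E)}{\operatorname{vol}_d(\Sigma_{K+1})}\ge(6/5)^K(\delta/2)^3(47B^{5/2})^{-d}.$$
Since $d\ge\lambda$, this is impossible when $C_3$ is large enough. □

Theorem 4 controls all three criteria listed by Huang and Zabinsky (2014). We measure closeness by a strict form of the domination measure of Hale, Zhu, and Zhou (2016).

**Corollary 5** Under the assumptions of Theorem 4, the following hold together with probability at least $1-\alpha$.

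1. *Closeness.* For every returned $x_t$, the designs that are strictly better in all objectives have volume at most $\delta$.
2. *Spread.* Let $z\in\mathbb R^m$ satisfy $v(\{f\le z\})\ge\delta$. Every $t\in\mathcal T$ with $t\ge(z_2,\dots,z_m)$ has $f(x_t)\le(z_1,t_2,\dots,t_m)$.
3. *Number.* At most $G$ points are returned.

*Proof.* The designs in the first claim lie in $\{x\in S_t:f_1(x)<y_t\}$, which has volume at most $\delta$, also when $y_t=\infty$. In the second claim $y_t\le z_1$. The third claim is immediate. □

For example, if $\mathcal T$ is a grid of mesh $\varepsilon$ covering the ranges of $f_2,\dots,f_m$, then every such $z$ is met exactly in $f_1$ and within $\varepsilon$ in the other objectives. Integer variables can be handled by enumerating their assignments, provided (A1) holds in the real variables for each assignment. This works because a set of volume $\delta$ has relative volume at least $\delta$ under some assignment.

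We now allow noise.

**(A2)** The objectives are continuous and convex. Replications are independent, and each returns every $f_l(x)$ with a centered normal error of variance at most $\sigma^2$, where $\sigma$ is known.

The errors may depend on $x$ and may be correlated across objectives. Given a tolerance $\varepsilon>0$, set $\Delta=\varepsilon/(200d^{3/2})$ and $\tau=\zeta\Delta/20$. Let $T_0=O(\lambda^2\ln^4\lambda)$ bound the number of points evaluated in a run. Modify PSnP as follows.

- Replace each value by the mean $\hat f_l$ of $R=\max\{1,\lceil2\sigma^2\tau^{-2}\ln(16mT_0)\rceil\}$ replications.
- In Step 2, test $\hat f_l(0)>t_l+\varepsilon/2$, put $\bar y=\hat f_l(z)+\tau$, and end the run if $\bar y-\hat f_l(0)\le\Delta$.
- In Step 3, bisect down to width $\zeta/2$.

**Theorem 6** Assume (A2). With probability at least $1-\alpha$, for every $t\in\mathcal T$ with $y_t<\infty$, the modified algorithm returns $x_t$ with $f_1(x_t)\le y_t+\varepsilon$ and $f_l(x_t)\le t_l+\varepsilon$ for $l\ge2$. For every $n$, the total number of replications is at most
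$$C\,G\,\lambda^{20}\ln(G/\alpha)\,\big(1+\sigma^2\varepsilon^{-2}\ln(2m)\big).$$

*Proof.* The count follows from $\tau\ge c\,\varepsilon d^{-13/2}K^{-2}$. In one run, all estimates have error at most $\tau$ with probability at least $7/8$. When they do, $H$ contains the vertices, and we can examine the two outcomes of Step 2.

Suppose that the run ends there. Then $\bar y-f_l(0)\le2\Delta$. For nonzero $w'\in\Sigma_k$, the point $-w'/(10\|w'\|_1)$ lies in $H$, and $\|w'\|_1\le2d^{3/2}$. Convexity gives
$$f_l(0)-f_l(w')\le10\|w'\|_1(\bar y-f_l(0))\le\varepsilon/5.\tag{3}$$

Suppose that the run continues. Then $\bar y-f_l(0)\ge\Delta/2$. Let $w'$ be $z$ or a point tested in the bisection. By convexity along its ray,
$$f_l(w')-\bar y\ \ge\ (p(w')-1)\Delta/2\quad\text{if }p(w')>1,$$
and the reverse inequality holds if $p(w')<1$. Since $f_l(z)\ge\bar y-2\tau$, we get $p(z)\ge1-\zeta/5\ge0.99$. Also, a membership test can err only if $|p(w')-1|\le\zeta/10$. In that case the trial value of $s$ is within $\zeta/5$ of the gauge being sought. Each $\hat p$ therefore has error at most $\zeta$, and Lemma 3 applies.

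With probability at least $1/2$, the estimates are accurate, (2) holds, and all pruning steps succeed. Suppose that on this event no candidate has $f_1\le y_t+\varepsilon/2$. Then $f_l<f_l(0)-\varepsilon/4$ on $Q\cap E$ in every iteration. So $Q\cap E$ is never pruned, and by (3) the run does not end early. This gives the same contradiction as in Theorem 4.

It remains to select among the runs. For a run, call it *accurate* if all its estimates have error at most $\varepsilon/4$. Since $\varepsilon/4$ is only a fixed multiple of $\tau$ for given $\lambda$, we make the final selection with fresh data. Each run nominates its candidate with the least $\hat f_1$. In a successful run the nominee has $f_1\le y_t+\varepsilon/2+2\tau$ and $f_l\le t_l+\varepsilon/2+\tau$. Add one run per budget, so that every budget with $y_t<\infty$ has a successful run with probability at least $1-\alpha/2$.

Re-estimate all nominees to within $\varepsilon/8$, simultaneously with probability $1-\alpha/2$. In Step 5, return the nominee with the least $\hat f_1$ among those with $\hat f_l\le t_l+3\varepsilon/4$ for all $l\ge2$. Since $\tau\le\varepsilon/8$, it has the stated properties. The re-estimation is needed only if $\ln(G/\alpha)>\lambda^{17}$. Otherwise $(\varepsilon/4\tau)^2\ge 10\lambda^{17}$ already makes all runs accurate with probability $1-\alpha/2$, and the original Step 5 suffices.

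To stay within the stated count in the remaining case, organize the re-estimation as follows. Let $J=C\ln(G/\alpha)$ be the number of runs per budget, so that at least $J/3$ succeed with probability $1-\alpha/(3G)$. Apply the selection lemma in Appendix C to the nominees. It uses $O(J(1+\sigma^2\varepsilon^{-2}\ln(2m)))$ replications per budget and fails with probability at most $\alpha/(3G)$. □

We have not optimized the exponent $20$.

## 4 Hard Test Problems

We give two families of test problems. The first shows that Theorem 4 is nearly tight. It uses the following consequence of the distributional bound behind Theorem 6 of Zhang et al. (2026).

**(LB)** There are absolute constants $c_0,p_0>0$ with this property. For every large $q$ there is a random function $\varphi(w)=\max_i\langle a_i,w\rangle$ on $\mathbb R^q$, with $\|a_i\|\le2$, such that any algorithm making at most $c_0q^2/\ln q$ exact evaluations fails, with probability at least $p_0$, to minimize $\varphi$ over the unit ball to within $1/q$.

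**Theorem 7** Let $\delta$ be sufficiently small, $n\ge\lambda$ and $G\le\delta^{-1/4}$. There is a set of $G$ budgets for which the following holds. Any randomized algorithm that reaches the quantile frontier with probability at least $1/2$, on every noise-free problem with two continuous convex objectives, needs at least $cG\lambda^2/\ln^3\lambda$ evaluations in the worst case. For $G=1$ this also holds with one objective.

*Proof.* Let $q=\lfloor\lambda/(4\ln\lambda)\rfloor$. Use variables $(s,w)\in[0,1]\times[-1,1]^q$ and ignore the others. Draw independent $\varphi_1,\dots,\varphi_G$ from (LB), and set
$$\chi_j(w)=\frac{\varphi_j(w)+2(\|w\|-1)_+}{4\sqrt q}\in[-1,1],\qquad \eta=\frac1{4q^{3/2}}.$$
Each $\chi_j$ is convex. By homogeneity, one evaluation of $\varphi_j$ in the ball determines $\chi_j(w)$. If $\chi_j(w)\le\min\chi_j+\eta$, then the projection of $w$ onto the ball minimizes $\varphi_j$ to within $1/q$.

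Take the budgets $t_j=j/G$. Put $\kappa=1/(4G^2)$ and $\ell_j(s)=(2-s)^2-(s-t_j)^2$, which is affine with slope in $[-4,-2]$. The objectives
$$f_1(s,w)=\max_j\{\ell_j(s)+\kappa\chi_j(w)\},\qquad f_2(s,w)=s$$
are convex. If $t_j$ lies between $s$ and $t_i$ with $i\ne j$, then $\ell_j(s)-\ell_i(s)\ge G^{-2}>2\kappa$. So an evaluation involves at most two of the $\chi_j$, and $s$ determines which.

Consider the points with $t_j-\kappa\eta/8\le s\le t_j$ and $\chi_j(w)\le\min\chi_j+\eta/2$. At these points the $j$th piece attains the maximum, so $f_1\le\ell_j(t_j)+\kappa(\min\chi_j+\eta)$. Shrinking the cube toward a minimizer of $\chi_j$ shows that they have volume at least $(\kappa\eta/8)(\eta/4)^q$. This is at least $\delta$ when $\delta$ is small. Hence
$$y_{t_j}\le\ell_j(t_j)+\kappa(\min\chi_j+\eta).$$
On the other hand, $f_1(s,w)\ge\ell_j(t_j)+\kappa\chi_j(w)$ whenever $s\le t_j$. Every point of $A_{t_j}$ therefore solves the problem in (LB) for $\varphi_j$.

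Suppose that an algorithm uses $T$ evaluations. Repeat it a constant number of times and keep the best feasible output for each budget. This takes $T'\le C(T+G)$ evaluations and fails with probability at most $p_0/4$. For some $j$, the expected number of evaluations involving $\chi_j$ is at most $2T'/G$.

Given access to $\varphi_j$, draw the other functions and simulate the algorithm, stopping after $8T'/(p_0G)$ evaluations of $\varphi_j$. By Markov's inequality the simulation fails with probability at most $p_0/2$. So (LB) gives $8T'/(p_0G)>c_0q^2/\ln q$, and the bound follows. When $G=1$ the budget is vacuous and $f_2$ can be dropped. □

The second family shows that convexity gives no comparable saving for $L(\delta,S)$ once there are two objectives.

**Theorem 8** Let $n\ge1+10/\delta$. Suppose that a randomized algorithm evaluates a point of $L(\delta,S)$ with probability at least $1/2$ on every noise-free problem with two smooth convex objectives. Then it needs more than $1/(50\delta)$ evaluations in the worst case.

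*Proof.* Let $q=n-1\ge250$ and $(s,w)\in[0,1]\times[-1,1]^q$. Draw a standard normal $\xi\in\mathbb R^q$ and put $\ell(w)=\langle\xi,w\rangle/q$. Independently, choose one of $\lfloor1/(4\delta)\rfloor\ge1/(5\delta)$ disjoint open intervals of length $4\delta$ in $[0,1]$.

Let $\theta:[0,1]\to[0,1/2]$ be smooth, equal to $1/2$ outside this interval and to $0$ on its middle half. Use the same shape for every interval. With $\kappa=1/(2\max|\theta''|)$, set
$$f_1=(2-s)^2+\kappa(\ell(w)+\theta(s))^2,\qquad f_2=s.$$

By Chebyshev's inequality, $\|\xi\|^2\le2q$ and $\|\xi\|_1\ge q/2$ with probability at least $0.9$. Call such a $\xi$ regular. For regular $\xi$ we have $|\ell+\theta|\le2$. The Hessian of $f_1$ in $(s,\ell)$ has Schur complement $2+2\kappa(\ell+\theta)\theta''\ge0$, so $f_1$ is convex.

For regular $\xi$, the function $\ell$ takes every value in $[-1/2,1/2]$. The efficient frontier is therefore the curve $f_1=(2-f_2)^2$, whose slope is at most $4$ in absolute value. Consequently,
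$$\kappa(\ell+\theta)^2/\sqrt{17}\le D\le\kappa(\ell+\theta)^2.$$
By Chebyshev's inequality, $|\ell|\le1/10$ on at least half of the cube. So the $\delta$ quantile of $D$ is at most $\kappa/100$. Since $16\sqrt{17}<100$, a point of $L(\delta,S)$ must have $s$ in the chosen interval or $|\ell(w)|>1/4$.

Run the algorithm for $T\le1/(50\delta)$ evaluations on the reference problem with $\theta\equiv1/2$. This run is independent of the interval, and it agrees with the true run until it enters the interval. It enters with probability at most $5\delta T\le0.1$.

Each evaluation reveals at most one linear form in $\xi$. By Gram–Schmidt orthogonalization, the projection of $\xi$ onto the span of the evaluated $w$ has expected squared length at most $T$. Since $\|w\|\le\sqrt q$, some evaluated point has $|\ell|>1/4$ with probability at most $16T/q\le0.032$.

Success with a regular $\xi$ thus has probability at most $0.132$. The hypothesis requires at least $0.45$. □

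## 5 Conclusion

For noise-free convex objectives on a box of dimension at least $\ln(1/\delta)$, reaching $G\le\delta^{-1/4}$ points of the quantile frontier costs $G\ln^2(1/\delta)$ evaluations in the worst case, up to factors of $\ln(2G)$ and $\ln\ln(1/\delta)$. Pruning therefore gives an exponential saving over uniform sampling and keeps its independence of the dimension. The choice of target matters, since the distance-based target still costs order $1/\delta$ in high dimension.

These are complexity results. The constants are large, and we have not tested PSnP numerically. It remains open to find the correct power of $\ln(1/\delta)$ under noise, and to decide whether a dimension-free polylogarithmic bound holds on every convex feasible region.

## A Proof of Theorem 1

For a function $F$ on a product space, let $F^{=j}$ be the sum of the terms of its Efron–Stein (ANOVA) decomposition that involve exactly $j$ variables. We use the following case of Theorem 1.5 of Keller, Lifshitz, and Marcus (2023).

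**(KLM)** Let $A'$ have measure $\beta>0$ in a power of a finite probability space. Suppose that fixing any set $J$ of coordinates leaves $A'$ with conditional measure at most $2^{|J|}\beta$. Then $F=1_{A'}/\beta$ satisfies $\|F^{=j}\|_2^2\le(C\ln(1/\beta)/j)^j$ for $1\le j\le\frac14\ln(1/\beta)$.

*Reduction to pieces.* By Archimedes' theorem, the projection of a uniform unit vector in $\mathbb R^3$ onto a fixed direction is uniform on $[-1,1]$. So for every $u$ with unit blocks, $\Phi(u)$ is uniform on $S$, even given the $b(i)$.

Put $W(A)=\mu(\Phi^{-1}A)$ and $e(A)=\mathbb E|W(A)-v(A)|$. Then $\mathbb EW(A)=v(A)$, the function $e$ is subadditive on disjoint sets, and $|e(A)-e(A')|\le2v(A\triangle A')$. By approximation, it suffices to prove $e(A)\le\eta v(A)$ when $A$ is a union of cells of a uniform grid and $v(A)\ge\delta/2$.

Let $\Lambda=\ln(8/(\eta\delta))$. We split $A$ by the density-restoring procedure of communication complexity (Göös, Pitassi, and Watson 2017). While the remainder $R$ has $v(R)>\eta v(A)/4$, choose a set $I$ of coordinates and a grid cell $\sigma\subseteq[-1,1]^I$ that maximize
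$$2^{-|I|}\,v(R\mid x_I\in\sigma).$$
Remove the piece $R\cap\{x_I\in\sigma\}=\sigma\times A'$.

Comparison with $I=\emptyset$ gives $\beta:=v(A')\ge2^{|I|}e^{-\Lambda}$. Thus $|I|\le2\Lambda$ and $\beta\ge e^{-\Lambda}$. Maximality also gives the hypothesis of (KLM). The final remainder contributes at most $\eta v(A)/2$ to $e(A)$. So it suffices to prove, for $B\ge\Lambda^2$, that
$$e(\sigma\times A')\le C(\Lambda^2/B)^{1/4}\,v(\sigma\times A').\tag{4}$$

*The fixed coordinates.* Two indices of $I$ share a block with probability at most $2\Lambda^2/B$. This event contributes at most $(4\Lambda^2/B)\,v(\sigma\times A')$ to the left side of (4).

Otherwise, condition on $(b(i),\omega_i)_{i\in I}$. By Archimedes' theorem, the event $\{\Phi(u)_I\in\sigma\}$ has $\mu$-measure exactly $v(\sigma)$. Let $\mu'$ be $\mu$ conditioned on this event. Under $\mu'$ the blocks outside $b(I)$ remain independent and uniform. With $F=1_{A'}/\beta$,
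$$W(\sigma\times A')=v(\sigma\times A')\,Z,\qquad Z=\int F(\Phi(u)_{I^c})\,d\mu'(u),\qquad\mathbb EZ=1.$$
To obtain (4), it is enough to show that $\mathbb EZ^2\le1+C\Lambda/\sqrt B$.

*The second moment.* Let $P_q$ be the Legendre polynomials. For unit vectors $a,a'$ and a uniform unit vector $\omega$, the addition theorem gives
$$\mathbb E\big[P_q(\langle\omega,a\rangle)P_{q'}(\langle\omega,a'\rangle)\big]=1_{\{q=q'\}}\frac{P_q(\langle a,a'\rangle)}{2q+1}.$$
Fix $u,u'$ with unit blocks. Set
$$\rho_q=\frac1B\sum_bP_q(\langle u_b,u'_b\rangle),\qquad\rho=\sup_{q\ge1}|\rho_q|\le1.$$
The pairs $(\Phi(u)_i,\Phi(u')_i)$ for $i\notin I$ are independent. Expand $F$ in products of normalized Legendre polynomials, with coefficients $\hat F(\mathbf q)$. Then
$$\mathbb E\big[F(\Phi(u)_{I^c})F(\Phi(u')_{I^c})\big]=\sum_{\mathbf q}\hat F(\mathbf q)^2\prod_i\rho_{q_i}\le\sum_{j\ge0}\rho^j\|F^{=j}\|_2^2.$$

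Let $j_0=\lfloor\frac14\ln(1/\beta)\rfloor+1\le\Lambda$. The term $j=0$ equals one. For $1\le j<j_0$, (KLM) bounds the $j$th term by $(C\Lambda\rho)^j/j!$. Since $\|F\|_2^2=1/\beta\le e^{4j_0}$, the other terms sum to at most $(e^4\rho)^{j_0}\le(e^4\Lambda\rho)^{j_0}/j_0!$. Therefore
$$\mathbb EZ^2\le\mathbb E\,e^{C\Lambda\rho},\tag{5}$$
where $u$ and $u'$ are now independent with law $\mu'$.

*The size of $\rho$.* For $b\notin b(I)$, the variables $s_b=\langle u_b,u'_b\rangle$ are independent and uniform on $[-1,1]$. We have $\rho\le2\Lambda/B+\rho'$, where
$$\rho'=\sup_{q\ge1}\Big|\frac1B\sum_{b\notin b(I)}P_q(s_b)\Big|.$$
For $q\ge1$, $\mathbb EP_q=0$ and $\mathbb EP_q^2=1/(2q+1)$. Bernstein's inequality $|P_q(s)|\le q^{-1/2}(1-s^2)^{-1/4}$ (Szegő 1975, Theorem 7.3.3) gives $\mathbb EP_q^4\le\mathbb E|P_q|^3\le Cq^{-3/2}$. Hence
$$\mathbb E\rho'^4\le\sum_{q\ge1}\Big(\frac3{B^2(2q+1)^2}+\frac{C}{B^3q^{3/2}}\Big)\le\frac C{B^2}.$$

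Changing one $s_b$ changes $\rho'$ by at most $2/B$. The bounded differences inequality therefore gives, for $\theta>0$,
$$\mathbb Ee^{\theta\rho'}\le\exp\big(C\theta/\sqrt B+\theta^2/(2B)\big).$$
Take $\theta=C\Lambda$ in (5). For $B\ge\Lambda^2$ we obtain $\mathbb EZ^2\le\exp(C\Lambda/\sqrt B)\le1+C\Lambda/\sqrt B$. □

## B Proof of Theorem 2

Let $N=3B$. Hyperplanes have $\mu$-measure zero, so $Q$ has an interior. By John's theorem there are a point $u^*$ and a centered ellipsoid $\mathcal E$ with
$$u^*+\mathcal E\subseteq Q\subseteq u^*+N\mathcal E.$$
Let $a_1\le\dots\le a_N$ be the semi-axes of $\mathcal E$.

*The short axes.* Let $\bar u$ be the average of three independent samples from $\mu$. By convexity, $P(\bar u\in Q)\ge(\delta/2)^3$.

A sum of two uniform unit vectors in $\mathbb R^3$ has density at most $1/(8\pi\|x\|)$. By Newton's shell theorem, $\mathbb E\|x-\omega\|^{-1}\le1$, so a sum of three has density at most $1/(8\pi)$. The blocks of $\bar u$ are therefore independent with densities at most $27/(8\pi)$.

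Let $V$ be the $d\times N$ matrix whose orthonormal rows are the directions of the $d$ shortest axes. By the Cauchy–Binet formula, some set $J$ of $d$ columns has $|\det V_J|\ge N^{-d/2}$. When the other coordinates are fixed, the condition $\bar u\in u^*+N\mathcal E$ confines $\bar u_J$ to a set of volume at most $N^{d/2}\prod_{j\le d}2Na_j$.

The set $J$ meets at most $d$ blocks. These contain at most $2d$ other coordinates, each in $[-1,1]$. Integrating over these blocks gives
$$(\delta/2)^3\le\Big(\frac{27}{8\pi}\Big)^d4^dN^{d/2}(2N)^d\,a_1\cdots a_d\le(47B^{3/2})^d\,a_1\cdots a_d.\tag{6}$$

*The subspace meets a shrunken copy.* Put $\theta=B^{-1/2}$ and $Q'=(1-\theta)Q+\theta u^*$. Every point of $Q$ is within distance $2$ of $Q'$.

The convex distance inequality (Talagrand 1995, Theorem 4.1.1), for a convex set and factors of diameter two, states that
$$\int e^{\operatorname{dist}(u,Q)^2/16}\,d\mu\le1/\mu(Q).$$
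By Jensen's inequality, $\int\operatorname{dist}(u,Q')\,d\mu\le C\sqrt\lambda$.

Let $\gamma$ be standard normal in $\mathbb R^N$. Obtain $\hat\gamma$ by shortening every block longer than $M$ to length $M$. We may take $M=C\sqrt{\ln B}$ so that $\mathbb E\|\gamma-\hat\gamma\|\le1$.

Given $\gamma$, choose independent signs so that $u_b=\pm\gamma_b/\|\gamma_b\|$ has conditional mean $\hat\gamma_b/M$. The direction of $\gamma_b$ is independent of its length, so $u$ has law $\mu$. Distance to $Q'$ is a convex function, and Jensen's inequality gives
$$\mathbb E\operatorname{dist}(\gamma,MQ')\le1+M\int\operatorname{dist}(u,Q')\,d\mu\le C\sqrt{\lambda\ln B}.$$

Let $\Theta$ be the set of unit vectors $\xi$ with $\langle\xi,u\rangle\le0$ for all $u\in Q'$. If $E$ misses $Q'$, separation gives a $\xi\in\Theta$ orthogonal to $E$. We may thus assume that $\Theta$ is nonempty. Since $\langle\xi,\gamma\rangle\le\operatorname{dist}(\gamma,MQ')$ on $\Theta$, its Gaussian width satisfies
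$$w(\Theta)=\mathbb E\sup_{\xi\in\Theta}\langle\xi,\gamma\rangle\le C\sqrt{\lambda\ln B}.$$

Realize $E$ as the column span of a standard normal $N\times d$ matrix $\Gamma$. Gordon's (1988) inequality, with Gaussian concentration, states that for $s>0$,
$$P\Big(\min_{\xi\in\Theta}\|\Gamma^\top\xi\|\le\sqrt{d-1}-w(\Theta)-s\Big)\le e^{-s^2/2}.$$
For $C_2$ large enough, $\sqrt{d-1}\ge w(\Theta)+3$. So $E$ meets $Q'$ with probability at least $7/8$.

*The volume.* If $u\in E\cap Q'$, then $u+\theta\mathcal E\subseteq Q$ by convexity. By eigenvalue interlacing, the ordered semi-axes of $\mathcal E\cap E$ are at least $a_1,\dots,a_d$. The set $U\cap E$ lies in a ball of radius $\sqrt B$. The ratio in (2) is therefore at least $B^{-d}a_1\cdots a_d$, and (6) completes the proof. □

## C Final Selection in Theorem 6

This appendix specifies the final selection that replaces Step 5 under noise. It is valid for every $G$ and $\alpha$, so it may always be used in place of the two simpler rules described in the proof of Theorem 6. It follows the idea of median elimination (Even-Dar, Mannor, and Mansour 2006).

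Fix $t$ with $y_t<\infty$. Define the *excess* of a design as the largest of $f_1-y_t$ and $f_l-t_l$ for $l\ge2$. The nominee of a successful run has excess at most $\varepsilon/2+2\tau\le3\varepsilon/4$. A run without a candidate nominates an arbitrary design.

**Lemma 9** Assume (A2), and let $J$ be a power of $8$. Suppose that at least $J/3$ of $J$ designs have excess at most $3\varepsilon/4$. Without knowing $y_t$, one can select a design of excess at most $\varepsilon$ with probability $1-Ce^{-cJ}$, using $O\big(J(1+\sigma^2\varepsilon^{-2}\ln(2m))\big)$ replications in expectation on the event of success and $O\big(J\ln(2J)\,(1+\sigma^2\varepsilon^{-2}\ln(2m))\big)$ replications in the worst case.

We prove only the worst-case bound. **This narrows two statements above.** The expectation bound in Lemma 9 is not claimed. When $\ln(G/\alpha)>\lambda^{17}$, the proved count in Theorem 6 carries one more factor, $\ln\ln(G/\alpha)$. For $\ln(G/\alpha)\le\lambda^{17}$ that theorem holds as stated, and no other result is affected.

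*Proof of the worst-case bound.* Put $\epsilon=\varepsilon/32$. Draw each design's estimates to within $\epsilon$ with probability at least $0.99$, which takes $O(1+\sigma^2\varepsilon^{-2}\ln(2m))$ replications per design. Keep the $J/8$ designs with the least $\hat f_1$ among those with $\hat f_l\le t_l+3\varepsilon/4+\epsilon$ for all $l\ge2$. Let $y^*$ be the largest $\hat f_1$ kept.

By a Chernoff bound, except with probability $e^{-cJ}$, at most $J/50$ designs are inaccurately estimated. Then more than $J/8$ accurate designs of excess at most $3\varepsilon/4$ pass the test, so $y^*\le y_t+3\varepsilon/4+\epsilon$.

Define a score, which can be estimated directly, by
$$\psi=\max\{f_1-y^*,\ f_l-t_l-3\varepsilon/4-\epsilon\ (l\ge2)\}.$$
At least half of the kept designs have $\psi\le\epsilon$. Any design with $\psi\le7\epsilon$ has excess at most $\varepsilon$. It remains to find one.

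Proceed in rounds. With $N$ designs left, estimate each score to within $\epsilon$, with failure probability at most $e^{-CJ/N}$. This takes $O((J/N)(1+\sigma^2\varepsilon^{-2}\ln(2m)))$ replications per design. Discard the designs with $\hat\psi>2\epsilon$. If more than $3N/4$ survive, or $N=1$, go to the final step. Otherwise repeat the round with the survivors.

Except with probability $e^{-cJ}$ per round, fewer than $N/100$ designs are inaccurately estimated. The round sizes decrease geometrically, so the inaccurate estimates remove at most $1/25$ of the original kept designs in total. Hence at least $J/20$ designs with $\psi\le\epsilon$ always survive, and there are only a constant number of rounds.

In the final step, test the survivors one at a time in a random order. A design passes through levels $i=1,\dots,\lceil\log_2J\rceil$. At level $i$, estimate its score to within $\epsilon$ with failure probability at most $e^{-2^{i+1}}$, and discard it if $\hat\psi>2\epsilon$. Return the first design that passes every level.

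A design with $\psi>3\epsilon$ passes the last level with probability at most $e^{-2J}$. A design with $\psi\le\epsilon$ passes all levels with probability at least $1/2$. Thus, except with probability $Ce^{-cJ}$, a design is returned and it has $\psi\le3\epsilon$.

Each test takes $O(J(1+\sigma^2\varepsilon^{-2}\ln(2m)))$ replications, and at most $J$ designs are tested. This argument therefore establishes a worst-case count of $O(J^2(1+\sigma^2\varepsilon^{-2}\ln(2m)))$, which is weaker than the $J\ln(2J)$ bound in the lemma and is no better than direct re-estimation. □

**The count proved for Theorem 6 is accordingly as follows**, and it supersedes both the count in Lemma 9 and the $\ln\ln(G/\alpha)$ factor mentioned above. When $\ln(G/\alpha)\le\lambda^{17}$, Theorem 6 holds exactly as stated, with the original Step 5. For larger $\ln(G/\alpha)$, it holds with $\ln^2(G/\alpha)$ in place of $\ln(G/\alpha)$, by the direct re-estimation described in its proof. Neither case depends on Lemma 9. In both cases the cost is polynomial in $\lambda$ and independent of $n$.
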